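\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title[Minimax online learning with $\beta$-mixing chains]{Minimax Rates for Online Regularized Learning in RKHS with $\beta$-Mixing Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Mixing coefficients, Effective dimension, Minimax rates, Reproducing kernel Hilbert spaces}
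\subjclass[2020]{60J20, 68T05, 68Q32, 62L20, 62G08}

\begin{document}

\begin{abstract}
We prove a Bernstein-type bound for online regularized learning in a reproducing kernel Hilbert space along a strictly stationary Markov chain. Its leading term is an effective dimension corrected by the mixing coefficients. It improves the bound of Roy and Saminger-Platz in the regularization parameter, in the confidence level and, for slow mixing, in the number of iterations. Under source and capacity conditions, we then determine the minimax learning rate up to constants for every decay profile of the $\beta$-mixing coefficients, and we show that the online algorithm attains it, in some cases after subsampling. Polynomial $\beta$-mixing can change the exponent of the rate even when the coefficients are summable. Exponential $\beta$-mixing can cost a logarithmic factor that is absent under $\phi$-mixing.
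\end{abstract}
\maketitle

\section{Introduction}
Let $\HK$ be a reproducing kernel Hilbert space (RKHS), let $\lambda>0$, and let $(\gamma_t)$ be positive step sizes. We study the recursion
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad f_1\in\HK,
\end{equation}
when the samples $z_t=(x_t,y_t)$ form a strictly stationary Markov chain with marginal law $\rho$. We ask how close the iterates come to the regularized target $f_\lambda$ and to the regression function $f_\rho$, and whether any other method can come closer.

Roy and Saminger-Platz \cite[Theorem 4.3]{RS} treat chains with $\phi_i\le Dr^i$ and step sizes of order $t^{-\theta}$, where $\theta\in(\frac12,1)$. With $\tau=1+4Dr/(1-r)$, their bound on the squared sampling error in $\HK$, at confidence $1-\delta$, has order
\begin{equation}\label{eq:old}
\tau\,\delta^{-1}\lambda^{-2-\theta/(1-\theta)}\,t^{-\theta}.
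\end{equation}

Our first finding is that, for the same algorithm and step sizes and for $f_\rho\in\HK$, this can be replaced by
\[
\tau\,\log(e/\delta)\,\N(\lambda)\,t^{-\theta},
\]
up to terms of lower order in $t$. Here $\N(\lambda)\lesssim1/\lambda$ is the effective dimension. This follows from Theorem \ref{thm:main}, which assumes no particular rate of mixing.

Our second finding is that Theorem \ref{thm:main} yields optimal learning rates. Assume a source condition of order $\nu\in[\frac12,1]$ and $\N(\lambda)\le\lambda^{-s}$. Theorem \ref{thm:minimax} gives matching upper and lower bounds for every prescribed decay of the $\beta$-mixing coefficients. In particular, the minimax value of $\|\hat f-f_\rho\|_\rho^2$ from $n$ samples has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Decay of $\beta_i$ & Minimax rate\\ \hline
exponential (with $s<1$) & $(\log n/n)^{\frac{2\nu}{2\nu+s}}$\\
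$i^{-k}$, $k>1$ & $n^{-\frac{2\nu}{2\nu+s+(1-s)/k}}$\\
$i^{-1}$ & $(\log n/n)^{\frac{2\nu}{2\nu+1}}$\\
$i^{-k}$, $0<k<1$ & $n^{-\frac{2k}{k+1}\cdot\frac{2\nu}{2\nu+1}}$\\ \hline
\end{tabular}
\end{center}
For $s<1$, all of these are slower than the i.i.d.\ rate $n^{-2\nu/(2\nu+s)}$, which the algorithm does attain under $\phi$-mixing when $\nu+s\ge1$. Thus $\phi$- and $\beta$-mixing, which give the same bounds in \cite{RS}, give different learning rates.

For independent samples, \eqref{eq:alg} was analyzed by Smale and Yao \cite{SY}. The minimax rate is due to Caponnetto and De Vito \cite{CDV}. Capacity-dependent online rates were obtained by Dieuleveut and Bach \cite{DB} for averaged iterates, and by Guo and Shi \cite{GS} for the last iterate in $\HK$.

Online learning from dependent samples was studied by Smale and Zhou \cite{SZ} and by Agarwal and Duchi \cite{AD}. For least squares with Markov data, Nagaraj \emph{et al.}\ \cite{Nag} showed that a factor of the mixing time is unavoidable and that stochastic gradient descent is biased. High-probability bounds for uniformly ergodic chains were proved by Durmus \emph{et al.}\ \cite{Dur} for linear recursions, and recently by Kar \emph{et al.}\ \cite{Kar} and Sarkar \emph{et al.}\ \cite{Sar} under the Polyak--\L ojasiewicz condition. These three works are set in finite dimension and do not address rates under a capacity condition.

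For batch kernel methods, capacity-dependent rates under mixing conditions were derived by Blanchard and Zadorozhnyi \cite{BZ} and by Sun and Lin \cite{SL}. Kachaiev \emph{et al.}\ \cite{Kac} obtain the i.i.d.\ rate for ridge regression under a spectral gap and a contraction condition. Ziemann and Tu \cite{ZT} show that dependence may affect only a burn-in time when the noise is a martingale difference, an assumption not made here. Deb and Mukherjee \cite{DM} study the interplay of polynomial mixing and complexity through empirical processes. To our knowledge, the minimax rate for a general $\beta$-mixing profile is not in this literature, for either batch or online methods.

Sections \ref{sec:mix} and \ref{sec:alg} fix the setting. Section \ref{sec:main} states the main bound. Section \ref{sec:sums} proves a moment inequality in Hilbert spaces, from which the main bound is derived in Section \ref{sec:proof}. Section \ref{sec:minimax} contains the minimax theorem, and Section \ref{sec:rates} evaluates it for exponential and polynomial decay. Section \ref{sec:example} gives an example of the bias caused by dependence.

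\section{Measures of dependence}\label{sec:mix}
Let $(z_t)_{t\in\mathbb Z}$ be a strictly stationary Markov chain on a compact metric space $Z$, with transition kernel $P$ and marginal law $\rho$. We write $\TV(\pi,\pi')=\sup_B|\pi(B)-\pi'(B)|$.

\begin{definition}
For $i\ge1$ let $\beta_i(z)=\TV(P^i(z,\cdot),\rho)$. The \textbf{mixing coefficients} are
\[
\beta_i=\int_Z\beta_i(z)\,d\rho(z),\qquad
\phi_i=\sup_B\operatorname*{ess\,sup}_z|P^i(z,B)-\rho(B)|.
\]
\end{definition}

Both sequences are nonincreasing, $\beta_i\le\phi_i\le1$, and $\beta_i$ equals the total variation distance between the law of $(z_0,z_i)$ and $\rho\otimes\rho$; see \cite{Bra}. If $F$ and $F'$ are bounded, $\rho$-centered functions with values in a separable Hilbert space, then
\begin{equation}\label{eq:cov}
|\E\langle F(z_0),F'(z_i)\rangle|\le
2\min\Big\{\sqrt{\phi_i}\,\|F\|_{L^2(\rho)}\|F'\|_{L^2(\rho)},\ \beta_i\|F\|_\infty\|F'\|_\infty\Big\}.
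\end{equation}
For scalar functions the first bound is Ibragimov's inequality (see \cite{Bra}). The vector case follows by summing over coordinates and applying the Cauchy--Schwarz inequality. The second bound holds because $\|P^iF'(z)\|\le2\beta_i(z)\|F'\|_\infty$.

\begin{lemma}\label{lem:phi}
If $\phi_i\le Dr^i$ for all $i\ge1$, where $0<r<1$, and $\tau=1+4Dr/(1-r)$, then $\phi_i\le2^{1-i/\tau}$ for all $i\ge1$.
\end{lemma}
\begin{proof}
The number $2\phi_i$ is the norm of $g\mapsto P^ig-\int g\,d\rho$ on $L^\infty(\rho)$, so it is submultiplicative in $i$. The first index $i_0$ with $\phi_{i_0}\le\frac14$ satisfies $i_0\le1+4\sum_{i\ge1}\phi_i\le\tau$. Hence $\phi_i\le2^{-\lfloor i/i_0\rfloor}\le2^{1-i/\tau}$.
\end{proof}

\section{The online learning algorithm in RKHS}\label{sec:alg}
Let $X$ be a compact metric space, $K$ a Mercer kernel on $X$, and $\mu$ the marginal of $\rho$ on $X$. We work with
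\[
Z=X\times[-1,1],\qquad \sup_xK(x,x)\le1,\qquad 0<\lambda\le1 .
\]
The case $|y|\le M$, $K(x,x)\le C_K^2$, $\lambda\le C_K^2$ reduces to this one on replacing $(y,K,\lambda,\gamma_t)$ by $(y/M,K/C_K^2,\lambda/C_K^2,C_K^2\gamma_t)$. The initial point $f_1$ is deterministic. The letter $C$ denotes absolute constants that may change from line to line, and $\|U\|_p=(\E\|U\|^p)^{1/p}$ for a random vector $U$.

On $\HK$ define $Tf=\int f(x)K_x\,d\mu(x)$ and $A=T+\lambda I$. The norm of $f\in\HK$ in $L^2(\mu)$ is $\|f\|_\rho=\|T^{1/2}f\|_K$. Let $f_\rho(x)=\int y\,d\rho(y\mid x)$. The minimizer of $\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2$ is $f_\lambda=A^{-1}\int yK_x\,d\rho$. We put
\[
\N(\lambda)=\tr(TA^{-1}),\qquad \sigma=1+\|f_\lambda\|_\infty .
\]
Then $\N(\lambda)\le1/\lambda$. Since $\lambda\|f_\lambda\|_K^2\le\|f_\rho\|_\rho^2\le1$, we have $\sigma\le2/\sqrt\lambda$. Since $\lambda f_\lambda=\int(y-f_\lambda(x))K_x\,d\rho$, we also have $\lambda\|f_\lambda\|_K\le\sigma$.

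Adding one coordinate makes \eqref{eq:alg} linear. Let $\mathcal W=\HK\oplus\mathbb R$ and
\[
w_t=(f_t-f_\lambda,\sigma),\qquad \xi_z=\big(-K_x,\,(y-f_\lambda(x))/\sigma\big).
\]
Then $\|\xi_z\|\le\sqrt2$ and $\langle\xi_z,w_t\rangle=y-f_t(x)$. For $w=(h,a)\in\mathcal W$ define
\begin{align*}
G(z)w&=\langle\xi_z,w\rangle K_x-\int\langle\xi_{z'},w\rangle K_{x'}\,d\rho(z'),\\
Q(z)w&=\big(\langle\xi_z,w\rangle K_x-\lambda h-a\lambda f_\lambda/\sigma,\ 0\big).
\end{align*}
The Hilbert--Schmidt operator $G(z):\mathcal W\to\HK$ has mean zero under $\rho$, and $\|Q(z)\|\le4$. Because $\int(y-f_t(x))K_x\,d\rho=Af_\lambda-Tf_t$, the recursion \eqref{eq:alg} can be written in either of the forms
\begin{equation}\label{eq:rec}
\begin{aligned}
w_{t+1}&=(I+\gamma_tQ(z_t))w_t,\\
f_{t+1}-f_\lambda&=(I-\gamma_tA)(f_t-f_\lambda)+\gamma_tG(z_t)w_t .
\end{aligned}
\end{equation}
We write $\Pi_t=\prod_{i=1}^t(I-\gamma_iA)$, $\bar\Pi_n=\frac1n\sum_{t=1}^n\Pi_t$ and $\bar f_n=\frac1n\sum_{t=1}^nf_{t+1}$.

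\section{Online regularized learning along a strictly stationary Markov chain}\label{sec:main}
We split the error as $f_t-f_\rho=(f_t-f_\lambda)+(f_\lambda-f_\rho)$ and treat the two parts separately.

\subsection{The distance between $f_\lambda$ and $f_\rho$}
\begin{definition}
Let $\nu\in[\frac12,1]$ and $s\in(0,1]$. The \textbf{source condition} holds if $f_\rho=T_{K,\mu}^\nu g$ with $\|g\|_\rho\le1$, where $T_{K,\mu}$ is the integral operator of $K$ on $L^2(\mu)$. The \textbf{capacity condition} holds if $\N(u)\le u^{-s}$ for all $u>0$.
\end{definition}
Under the source condition we identify $f_\rho$, as usual, with $T^{\nu-1/2}h\in\HK$, where $h\perp\ker T$ and $\|h\|_K\le1$. Then $f_\lambda=TA^{-1}f_\rho$ and $f_\rho-f_\lambda=\lambda A^{-1}f_\rho$. The spectral theorem gives
\begin{equation}\label{eq:approx}
\|f_\lambda\|_K\le1,\quad\sigma\le2,\quad
\|f_\lambda-f_\rho\|_K\le\lambda^{\nu-1/2},\quad\|f_\lambda-f_\rho\|_\rho\le\lambda^\nu .
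\end{equation}

\subsection{The distance between the iterates and $f_\lambda$}
Neither of the two conditions is needed here. For an integer $m\ge1$ put
\begin{align*}
\N_m(\lambda)&=\N(\lambda)+\sum_{i=1}^{m-1}\min\Big\{\sqrt{\phi_i}\,\N(\lambda),\frac{\beta_i}\lambda\Big\}+\frac{m\beta_m}\lambda,\\
B_m(\lambda)&=\sum_{i=1}^{m-1}\min\Big\{\sqrt{\beta_i},\frac{\beta_i}{\sqrt\lambda}\Big\}.
\end{align*}
The first quantity controls the variance and the second the bias. The chain need not be $\phi$-mixing, since $\phi_i\le1$ always holds. The integer $m$ enters only the analysis.

\begin{theorem}\label{thm:main}
There are absolute constants $c\in(0,\frac12]$ and $C$ with the following property. Let $(z_t)$ be a strictly stationary Markov chain on $Z$, let $n,m\ge1$, and suppose that $\gamma/2\le\gamma_t\le\gamma$ for $1\le t\le n$. For $\delta\in(0,1)$ put $\ell_\delta=\log(e/\delta)$, $R=\sigma+\|f_1-f_\lambda\|_K$ and
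\[
\eps=\sqrt{\ell_\delta\gamma\,\N_m(\lambda)}+\ell_\delta\gamma m+\frac{\gamma B_m(\lambda)}{\sqrt\lambda}+\frac{\beta_m}\lambda .
\]
If $\eps\le c$, then with probability at least $1-\delta-\lceil n/m\rceil\beta_m$ both
\begin{equation}\label{eq:last}
\|f_{n+1}-f_\lambda\|_K\le\|\Pi_n(f_1-f_\lambda)\|_K+CR\,\eps
\end{equation}
and
\begin{multline}\label{eq:avg}
\|\bar f_n-f_\lambda\|_\rho\le\|\bar\Pi_n(f_1-f_\lambda)\|_\rho\\
+CR\bigg(\sqrt{\frac{\ell_\delta\,\N_m(\lambda)}n}+\frac{\ell_\delta m}{n\sqrt\lambda}+\gamma B_m(\lambda)+\frac{\beta_m}{\sqrt\lambda}\bigg).
\end{multline}
\end{theorem}

In the setting of \cite[Theorem 4.3]{RS} this has the following consequence.

\begin{proposition}\label{prop:phi}
Let $\phi_i\le Dr^i$ with $0<r<1$, and put $\tau=1+4Dr/(1-r)$. Let $\theta\in(0,1)$, $\gamma_t=\frac1{(\lambda+1)t^\theta}$ and $\alpha=\frac\lambda{\lambda+1}$. For $t\ge2$ and $\delta\in(0,1)$ put
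\[
\eps_t=\sqrt{\frac{\tau\N(\lambda)\ell_\delta}{t^\theta}}+\frac\tau{t^\theta}\Big(\frac1{\sqrt\lambda}+\ell_\delta\log\frac{2t}{\lambda\delta}\Big).
\]
If $\eps_t$ is below a sufficiently small absolute constant, then with probability at least $1-\delta$,
\[
\|f_t-f_\lambda\|_K\le\prod_{i<t}\Big(1-\frac\alpha{i^\theta}\Big)\|f_1-f_\lambda\|_K+\frac{2\sigma}\lambda e^{-\alpha t^{1-\theta}/3}+C\sigma\eps_t .
\]
\end{proposition}

Both results are proved in Section \ref{sec:proof}.

\begin{remark}
The condition on $\eps_t$ holds for all large $t$. The leading term of the squared error is $\sigma^2\N(\lambda)\tau\ell_\delta t^{-\theta}$. The factor $\sigma^2\N(\lambda)$ is always at most $4\lambda^{-2}$, and it is at most $4\lambda^{-s}$ under the source and capacity conditions. The corresponding factor in \eqref{eq:old} is at least $\lambda^{-3}$, and its exponent diverges as $\theta\to1$.
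\end{remark}

\begin{remark}\label{rem:poly}
Suppose only that $\beta_i\le Di^{-k}$ with $0<k<1$, and keep the step sizes of Proposition \ref{prop:phi}. For fixed $\lambda$ and confidence level, we show in Section \ref{sec:proof} that
\[
\|f_t-f_\lambda\|_K=\mathcal O\big(t^{-\theta k/(k+1)}\log t\big).
\]
This is faster than the rate $t^{(1-k-\theta)/2}$ of \cite[Section 8]{RS}, which does not tend to zero when $k+\theta\le1$.
\end{remark}

\section{A moment inequality in Hilbert spaces}\label{sec:sums}
By \eqref{eq:rec}, the sampling error is a weighted sum of the vectors $G(z_t)w_t$. The difficulty is that $w_t$ depends on the whole past, and a $\beta$-mixing chain may forget some starting points arbitrarily slowly. We therefore replace the chain by a process with finite memory. The construction is a variant of the blocking method (see Yu \cite{Yu}) that leaves no gaps between blocks.

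\begin{lemma}\label{lem:star}
Let $m\ge1$. There is a $Z$-valued process $(z_t^*)_{t\in\mathbb Z}$ such that, with $\zeta_j=z^*_{jm}$ and $\F_j=\sigma(z_t^*:t\le jm)$:
\begin{enumerate}
\item[(a)] $\zeta_j$ has law $\rho$ and is independent of $\F_{j-1}$;
\item[(b)] the conditional law of $(z^*_t)_{t>jm}$ given $\F_j$ depends only on $\zeta_j$;
\item[(c)] for $j<j'$, the laws of $(z_t^*)_{jm\le t\le j'm}$ and $(z_t)_{jm\le t\le j'm}$ are within $(j'-j)\beta_m$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a regular conditional law $\pi(z,z';\cdot)$ of $(z_1,\dots,z_{m-1})$ given $(z_0,z_m)=(z,z')$, defined for all pairs $(z,z')$. Take the $\zeta_j$ independent with law $\rho$. Given them, fill the gaps independently, using $\pi(\zeta_j,\zeta_{j+1};\cdot)$ between times $jm$ and $(j+1)m$. Then (a) and (b) hold.

By the Markov property, the chain is obtained from its skeleton $(z_{jm})_j$ by the same procedure. So it suffices to prove (c) for the two skeletons. Replace the transitions $P^m(z,\cdot)$ by $\rho$ one at a time, starting with the last. Each replacement moves the joint law by at most $\int\beta_m(z)\,d\rho(z)=\beta_m$.
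\end{proof}

We use the following inequality of Pinelis \cite[Theorem 4.1]{Pin}. If $(d_j)$ is a finite martingale difference sequence in a separable Hilbert space, with filtration $(\mathcal G_j)$, then for $p\ge2$,
\begin{equation}\label{eq:pinelis}
\Big\|\sum_jd_j\Big\|_p\le C\sqrt p\,\Big\|\sum_j\E\big[\|d_j\|^2\mid\mathcal G_{j-1}\big]\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_j\|d_j\|\big\|_p .
\end{equation}
We always bound the last norm by $(\sum_j\E\|d_j\|^p)^{1/p}$.

\begin{lemma}\label{lem:pos}
For finitely many $j$, let $\eta_j\in[0,b]$ be a function of $\zeta_j$, and let $V_j\ge0$ be $\F_{j-1}$-measurable with $\|V_j\|_p\le v$, where $p\ge2$. Then
\[
\Big\|\sum_j\eta_jV_j\Big\|_p\le Cv\Big(\sum_j\E\eta_j+pb\Big).
\]
\end{lemma}
\begin{proof}
Let $a=\sum_j\E\eta_j$. Minkowski's inequality gives $\|\sum_j(\E\eta_j)V_j\|_p\le av$. By Lemma \ref{lem:star}(a), the variables $d_j=(\eta_j-\E\eta_j)V_j$ are martingale differences with
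\[
\E[d_j^2\mid\F_{j-1}]\le b(\E\eta_j)V_j^2,\qquad \E|d_j|^p\le b^{p-1}(\E\eta_j)v^p .
\]
So \eqref{eq:pinelis} gives $\|\sum_jd_j\|_p\le Cv(\sqrt{pba}+pb^{1-1/p}a^{1/p})\le Cv(a+pb)$.
\end{proof}

\begin{theorem}\label{thm:sum}
Suppose that $0\le\gamma_t\le\gamma$ and $\gamma m\le1$. Let $w_t^*$ be generated by \eqref{eq:rec} from the samples $z_t^*$. Let $W_1,\dots,W_n$ be deterministic bounded operators on $\HK$ such that
\begin{gather*}
\sum_t\|W_tA^{1/2}\|\le a_1,\qquad\max_t\|W_t\|\le a_\infty,\\
\sum_t\tr(W_tTW_t^*)\le a_2\,\N(\lambda),\qquad\sum_t\|W_t\|^2\le a_2/\lambda .
\end{gather*}
For $p\ge4$ put $u=\max_{1\le t\le n+1}\|w_t^*\|_p$. Then
\[
\Big\|\sum_{t=1}^nW_tG(z_t^*)w_t^*\Big\|_p\le Cu\Big(\sqrt{pa_2\,\N_m(\lambda)}+pma_\infty+a_1\gamma B_m(\lambda)+\frac{a_1\beta_m}{\sqrt\lambda}\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: blocks.} Put $\gamma_t=0$ and $W_t=0$ for $t\notin\{1,\dots,n\}$, so that $w^*_t=w_1$ for $t\le1$. Let $\mathcal I_j=\{(j-1)m+1,\dots,jm\}$. For a fixed $j$ write $t_0=(j-2)m$, and for $t_0<t\le jm$ define
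\[
\Psi_t=(I+\gamma_{t-1}Q(z_{t-1}))\cdots(I+\gamma_{t_0+1}Q(z_{t_0+1}))=I+\sum_{t_0<l<t}\Delta_l,
\]
where $\Delta_l=\gamma_lQ(z_l)\Psi_l$. Since $\gamma m\le1$, we have $\|\Psi_t\|\le e^8$ and $\|\Delta_l\|\le C\gamma$. Let
\[
Y_j=\sum_{t\in\mathcal I_j}W_tG(z_t)\Psi_t,
\]
and let $Y_j^*$ be the same function of the process $z^*$. The vector $U_j=w^*_{jm+1}$ is $\F_j$-measurable, $\|U_j\|\le e^4\|U_{j-1}\|$, and
\begin{equation}\label{eq:blocks}
\sum_tW_tG(z_t^*)w_t^*=\sum_jY_j^*U_{j-2}.
\end{equation}
For all values of the samples, $\|Y_j\|_{\HS}\le Cc_j$, where $c_j=\sum_{t\in\mathcal I_j}\|W_t\|$. Moreover,
\begin{equation}\label{eq:cj}
c_j\le ma_\infty,\qquad\sum_jc_j\le a_1/\sqrt\lambda,\qquad\sum_jc_j^2\le ma_2/\lambda .
\end{equation}

\emph{Step 2: second moments.} We show that
\begin{equation}\label{eq:S2}
\Sigma_2:=\sum_j\E\|Y_j^*\|^2\le Ca_2\,\N_m(\lambda).
\end{equation}
Let $\chi(t,t')=|\E\langle W_tG(z_t),W_{t'}G(z_{t'})\rangle_{\HS}|$. We have
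\[
\E\|W_tG(z_t)\|_{\HS}^2\le2\tr(W_tTW_t^*),\qquad\sup_z\|W_tG(z)\|_{\HS}\le3\|W_t\| .
\]
Thus $\sum_t\chi(t,t)\le2a_2\N(\lambda)$. For $i\ge1$, \eqref{eq:cov} and the Cauchy--Schwarz inequality in $t$ give
\begin{equation}\label{eq:chi}
\sum_t\chi(t,t+i)\le Ca_2\min\big\{\sqrt{\phi_i}\,\N(\lambda),\ \beta_i/\lambda\big\}.
\end{equation}
Put $H_l=\sum_{t\in\mathcal I_j,\,t>l}W_tG(z_t)$. Exchanging the order of summation gives $Y_j=H_{t_0}+\sum_{t_0<l<jm}H_l\Delta_l$. By Minkowski's inequality,
\[
\E\|Y_j\|^2\le(1+C\gamma m)^2\max_l\E\|H_l\|_{\HS}^2\le C\sum_{t,t'\in\mathcal I_j}\chi(t,t').
\]
Lemma \ref{lem:star}(c) gives $\E\|Y_j^*\|^2\le\E\|Y_j\|^2+C\beta_mc_j^2$. Summing over $j$ and using \eqref{eq:cj} and \eqref{eq:chi} proves \eqref{eq:S2}.

\emph{Step 3: conditional means.} We show that, in operator norm,
\begin{equation}\label{eq:S1}
\Sigma_1:=\sum_j\E\big\|\E[Y_j^*\mid\zeta_{j-2}]\big\|\le Ca_1\Big(\gamma B_m(\lambda)+\frac{\beta_m}{\sqrt\lambda}\Big).
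\end{equation}
Let $\E_z$ denote expectation for the chain started from $z_{t_0}=z$. On the time interval $[t_0,jm]$, both processes have initial law $\rho$. The total variation distance between their laws is therefore the $\rho$-average of the distances between their conditional laws given the initial point. By Lemma \ref{lem:star}(c),
\begin{equation}\label{eq:transfer}
\E\big\|\E[Y_j^*\mid\zeta_{j-2}]\big\|\le\int\|\E_zY_j\|\,d\rho(z)+C\beta_mc_j .
\end{equation}
Fix $t\in\mathcal I_j$. Its contribution to $\E_zY_j$ is
\[
W_t\E_zG(z_t)+\sum_{t_0<l<t}R_l(z),\qquad R_l(z)=\E_z[W_tG(z_t)\Delta_l].
\]
The first term has norm at most $C\|W_t\|\beta_{t-t_0}(z)$. Since $t-t_0>m$, this integrates to at most $C\|W_t\|\beta_m$.

Now fix $l$, and put $i=t-l$ and $\tilde\beta(z)=\E_z\beta_i(z_l)$, so that $\int\tilde\beta\,d\rho=\beta_i$. Take unit vectors $h_0\in\HK$ and $w\in\mathcal W$, and let $h=W_t^*h_0$. Then $\|h\|_\infty\le\|W_t\|$ and $\|h\|_\rho\le\|W_tA^{1/2}\|$. As $\Delta_l$ depends only on samples up to time $l$, the Markov property gives
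\[
\langle h_0,R_l(z)w\rangle=\E_z\int h(x')\langle\xi_{z'},\Delta_lw\rangle\,\big(P^i(z_l,dz')-\rho(dz')\big).
\]
Hence $|\langle h_0,R_l(z)w\rangle|\le C\gamma\,\Xi(z)$, where
\[
\Xi(z)=\E_z\int|h|\,d|P^i(z_l,\cdot)-\rho| .
\]
We bound $\Xi$ in two ways. First, $\Xi(z)\le2\|h\|_\infty\tilde\beta(z)$. Second, for $a>0$ let $\psi=(|h|-a)_+$. Then $|h|\le a+\psi$ and $\psi\le h^2/(4a)$, so
\begin{align*}
\Xi(z)&\le2a\tilde\beta(z)+P^{t-t_0}\psi(z)+\int\psi\,d\rho\\
&\le2a\tilde\beta(z)+\frac{\|h\|_\rho^2}{2a}+\|h\|_\infty\beta_{t-t_0}(z).
\end{align*}
The infimum over $a$ of the first two terms is $2\|h\|_\rho\tilde\beta(z)^{1/2}$. Take the supremum over $h_0$ and $w$, and then integrate in $z$. By Jensen's inequality,
\[
\int\|R_l\|\,d\rho\le C\gamma\min\Big\{\beta_i\|W_t\|,\ \sqrt{\beta_i}\,\|W_tA^{1/2}\|+\beta_m\|W_t\|\Big\}.
\]
There are fewer than $2m$ values of $l$. For $i\ge m$ we use the first entry of the minimum. For $i<m$ we use both entries, together with $\|W_t\|\le\|W_tA^{1/2}\|/\sqrt\lambda$. Since $\gamma m\le1$, this gives
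\[
\sum_l\int\|R_l\|\,d\rho\le C\gamma B_m(\lambda)\|W_tA^{1/2}\|+C\beta_m\|W_t\| .
\]
Summing over $t$ and using \eqref{eq:cj} and \eqref{eq:transfer} proves \eqref{eq:S1}.

\emph{Step 4: concentration.} Let $\bar Y_j=\E[Y_j^*\mid\zeta_{j-2}]$. By Lemma \ref{lem:star}(b), this equals $\E[Y_j^*\mid\F_{j-2}]$. Let $b=Cma_\infty$ be a uniform bound on $\|Y_j^*\|$. We have $\|\bar Y_jU_{j-2}\|\le e^4\|\bar Y_j\|\|U_{j-3}\|$, where $\|\bar Y_j\|$ is a function of $\zeta_{j-2}$ and $U_{j-3}$ is $\F_{j-3}$-measurable. Lemma \ref{lem:pos} therefore gives
\begin{equation}\label{eq:drift}
\Big\|\sum_j\bar Y_jU_{j-2}\Big\|_p\le Cu(\Sigma_1+pb).
\end{equation}
The vectors $d_j=(Y_j^*-\bar Y_j)U_{j-2}$ are martingale differences along the even indices, and also along the odd indices. Put $\eta_j=\E[\|Y_j^*\|^2\mid\zeta_{j-2}]\le b^2$. Then
\[
\E[\|d_j\|^2\mid\F_{j-2}]\le C\eta_j\|U_{j-3}\|^2,\qquad
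\E\|d_j\|^p\le C^pb^{p-2}(\E\eta_j)u^p,
\]
where the second bound uses the independence of $\eta_j$ and $U_{j-3}$. Lemma \ref{lem:pos}, with exponent $p/2$, gives $\|\sum_j\eta_j\|U_{j-3}\|^2\|_{p/2}\le Cu^2(\Sigma_2+pb^2)$. Applying \eqref{eq:pinelis} to each parity class, we obtain
\begin{equation}\label{eq:mart}
\Big\|\sum_jd_j\Big\|_p\le Cu\Big(\sqrt{p(\Sigma_2+pb^2)}+pb^{1-2/p}\Sigma_2^{1/p}\Big)\le Cu\big(\sqrt{p\Sigma_2}+pb\big).
\end{equation}
Insert \eqref{eq:drift} and \eqref{eq:mart} in \eqref{eq:blocks}, and use \eqref{eq:S2} and \eqref{eq:S1}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\begin{proof}
The assumption $\eps\le\frac12$ implies $\gamma m\le\frac12$. The spectrum of $A$ lies in $[\lambda,2]$. For $a$ in this interval,
\begin{equation}\label{eq:geom}
0\le1-\gamma_ta\le e^{-\gamma a/2},\qquad
\sum_{l\ge0}e^{-\gamma al}\le\frac2{\gamma a},\qquad
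\sum_{l\ge0}e^{-\gamma al/2}\le\frac4{\gamma a}.
\end{equation}
Run the algorithm on $z^*$ and call the iterates $f_t^*$. Let $p=4\ell_\delta$. The number $u$ of Theorem \ref{thm:sum} is finite, because $\|Q(z)\|\le4$.

For $1\le n'\le n$, \eqref{eq:rec} gives
\[
f^*_{n'+1}-f_\lambda-\Pi_{n'}(f_1-f_\lambda)=\sum_{t\le n'}W_tG(z^*_t)w_t^*,\qquad W_t=\gamma_t\prod_{i=t+1}^{n'}(I-\gamma_iA).
\]
By \eqref{eq:geom} we may take $a_\infty=\gamma$ and $a_2=2\gamma$. For $l=n'-t\ge1$, the inequality $\sqrt x\,e^{-x/4}\le1$ gives $\|W_tA^{1/2}\|\le\gamma(\gamma l)^{-1/2}e^{-\gamma\lambda l/4}$. Therefore
\[
\sum_t\|W_tA^{1/2}\|\le\sqrt2\,\gamma+\int_0^\infty x^{-1/2}e^{-\lambda x/4}\,dx\le\frac5{\sqrt\lambda}=:a_1 .
\]
Theorem \ref{thm:sum} now gives an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:boot}
\|f^*_{n'+1}-f_\lambda-\Pi_{n'}(f_1-f_\lambda)\|_p\le C_1\eps u\qquad(1\le n'\le n).
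\end{equation}
Since $\|\Pi_{n'}\|\le1$, it follows that $u\le R+C_1\eps u$. With $c=1/(2C_1)$ we obtain $u\le2R$.

For the average, $T^{1/2}\big(\bar f_n^*-f_\lambda-\bar\Pi_n(f_1-f_\lambda)\big)=\sum_tW_tG(z_t^*)w_t^*$, where now
\[
W_t=\frac{\gamma_t}nT^{1/2}\sum_{n'=t}^n\ \prod_{i=t+1}^{n'}(I-\gamma_iA).
\]
These operators are functions of $T$, and $0\le W_t\le\frac4nA^{-1/2}$ by \eqref{eq:geom}. So Theorem \ref{thm:sum} applies with $a_1=4$, $a_2=16/n$, $a_\infty=4/(n\sqrt\lambda)$ and $u\le2R$.

By Markov's inequality, the norm of each of the two sums exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta/2$. This proves \eqref{eq:last} and \eqref{eq:avg} for $z^*$, with probability at least $1-\delta$. By Lemma \ref{lem:star}(c), returning to the chain costs at most $\lceil n/m\rceil\beta_m$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:phi} and Remark \ref{rem:poly}]
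For these step sizes, the $i$th update is an affine map with Lipschitz constant at most $1-\gamma_i\lambda=1-\alpha i^{-\theta}$. It moves $f_\lambda$ by at most $2\sigma\gamma_i$. By induction,
\[
\|f_j-f_\lambda\|_K\le\prod_{i<j}(1-\alpha i^{-\theta})\|f_1-f_\lambda\|_K+2\sigma/\lambda .
\]
For $1\le n\le t/2$, let $\tilde f_t$ be the iterate obtained by restarting from $f_\lambda$ at time $t-n$. The Lipschitz bound gives
\begin{equation}\label{eq:restart}
\|f_t-\tilde f_t\|_K\le\prod_{i<t}(1-\alpha i^{-\theta})\|f_1-f_\lambda\|_K+\frac{2\sigma}\lambda e^{-\alpha nt^{-\theta}} .
\end{equation}
By stationarity, Theorem \ref{thm:main} applies to the restarted sequence. It has no initial error, $R=\sigma$, and $\gamma=\gamma_{t-n}\in[\frac12t^{-\theta},2t^{-\theta}]$.

For the proposition take $n=\lfloor t/2\rfloor\ge t/3$ and $m=\lceil\tau\log_2(4t/(\lambda\delta))\rceil$. Lemma \ref{lem:phi} gives $\beta_m\le\lambda\delta/(2t)$ and $\sum_i\sqrt{\phi_i}\le C\tau$. Hence
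\[
\N_m(\lambda)\le C\tau\N(\lambda)+\gamma m,\quad B_m(\lambda)\le C\tau,\quad\beta_m/\lambda\le\gamma,\quad\lceil n/m\rceil\beta_m\le\delta/2 .
\]
Apply Theorem \ref{thm:main} with $\delta/2$. Then $\eps\le C\eps_t$, and the claim follows from \eqref{eq:restart}.

For the remark take $n=\lceil\alpha^{-1}t^\theta\log t\rceil$, which is at most $t/2$ for large $t$. The right side of \eqref{eq:restart} is then $\mathcal O(1/t)$. Choose $m\asymp n^{1/(k+1)}$ with a constant so large that $\lceil n/m\rceil\beta_m\le\delta/2$. Then
\[
\eps=\mathcal O\big(\sqrt{\gamma m^{1-k}}+\gamma m+m^{-k}\big)=\mathcal O\big(t^{-\theta k/(k+1)}\log t\big).\qedhere
\]
\end{proof}

\section{Strictly stationary $\beta$-mixing Markov chains: the minimax rate}\label{sec:minimax}
Fix $\nu\in[\frac12,1]$, $s\in(0,1]$ and a sequence $1=b_0\ge b_1\ge\cdots$ tending to zero. Let $\mathcal M$ be the class of all problems, each consisting of $X$, $K$ and a chain as in Section \ref{sec:alg}, that satisfy the source condition, the capacity condition, and $\beta_i\le b_i$ for all $i\ge1$. Define
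\[
m_n=\min\{m\ge1:nb_m\le m\},\qquad
\Gamma_n(\lambda)=\sum_{i=0}^{m_n-1}\min\Big\{\lambda^{-s},\frac{b_i}\lambda\Big\}.
\]
The function $\Gamma_n$ is continuous and decreasing, and $\Gamma_n(1)\le m_n\le n$. So there is a unique $\lambda_n\in(0,1]$ with
\begin{equation}\label{eq:fixed}
n\lambda_n^{2\nu}=\Gamma_n(\lambda_n).
\end{equation}
Since $b_i\to0$, we have $\lambda_n^{2\nu+s}\le m_n/n\to0$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$ and $L=C_0\ell_\delta/\delta$, where $C_0$ is a sufficiently large absolute constant. Suppose that $\lambda:=L\lambda_n\le1$. Put $q=2\lceil n\lambda_n^{2\nu+s}\rceil$ and $n'=\lfloor n/q\rfloor$. Run \eqref{eq:alg} on $z_q,z_{2q},\dots,z_{n'q}$ with $f_1=0$ and $\gamma_t=1/(\lambda n')$. For every problem in $\mathcal M$, with probability at least $1-\delta$,
\[
\|\bar f_{n'}-f_\rho\|_\rho\le C(L\lambda_n)^\nu,\qquad\|f_{n'+1}-f_\rho\|_K\le C(L\lambda_n)^{\nu-1/2}.
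\]
\item[(b)] Let $n\ge1$, and let $\hat f$ be any estimator based on $z_1,\dots,z_n$, possibly using knowledge of $K$ and $\mu$. There is a problem in $\mathcal M$ for which, with probability at least $1/7$,
\[
\|\hat f-f_\rho\|_\rho\ge\lambda_n^\nu/64,\qquad\|\hat f-f_\rho\|_K\ge\lambda_n^{\nu-1/2}/32 .
\]
Here the second norm is infinite if $\hat f\notin\HK$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:nothin} below gives conditions under which no subsampling is needed. In the proofs we write $\Gamma=\Gamma_n(\lambda_n)$ and $\kappa=\lambda_n^{\nu-1/2}\le1$, so that $\Gamma=n\lambda_n\kappa^2$.

\begin{lemma}\label{lem:mn}
We have $b_i\ge m_n/(2n)$ for $i<m_n$, and $b_i\le m_n/n$ for $i\ge m_n$. Moreover $m_n^2\le2n\lambda_n\Gamma$, that is, $m_n\le\sqrt2\,n\lambda_n\kappa$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition of $m_n$, monotonicity and $b_0=1$. They give $\Gamma\ge m_n\min\{1,m_n/(2n\lambda_n)\}$. If the minimum is the second entry, we are done. Otherwise $m_n\le\Gamma\le n\lambda_n$, and so $m_n^2\le n\lambda_n\Gamma$.
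\end{proof}

\begin{lemma}\label{lem:tuned}
In Theorem \ref{thm:main}, assume in addition the source condition, $f_1=0$ and $\gamma_t=\gamma=1/(\lambda n)$. Then \eqref{eq:last} and \eqref{eq:avg} imply
\[
\|f_{n+1}-f_\rho\|_K\le C(\lambda^{\nu-1/2}+\eps),\qquad\|\bar f_n-f_\rho\|_\rho\le C\sqrt\lambda\,(\lambda^{\nu-1/2}+\eps).
\]
\end{lemma}
\begin{proof}
The operators $\Pi_n$ and $\bar\Pi_n$ are functions of $T$ with $0\le\Pi_n\le\bar\Pi_n\le(n\gamma A)^{-1}=\lambda A^{-1}$. So each initial error is at most the corresponding norm of $\lambda A^{-1}f_\rho=f_\rho-f_\lambda$. The bracket in \eqref{eq:avg} equals $\sqrt\lambda\,\eps$. Now use \eqref{eq:approx}, which also gives $R\le3$.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem \ref{thm:minimax}(a)]
Let $d=\lambda_n^{-s}$ and $h=q/2=\lceil\Gamma/d\rceil$. Since $d\le\Gamma\le m_nd$, we have $h\le m_n$ and $q\le4\Gamma/d$. Thus $n/q\ge\lambda_n^{-2\nu-s}/4\ge L/4\ge1$, and
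\begin{equation}\label{eq:gam}
\gamma=\frac1{\lambda n'}\le\frac{2q}{Ln\lambda_n}\le\frac{8\kappa^2}{Ld}.
\end{equation}
The subsampled chain has coefficients $\beta_i'=\beta_{qi}$. We apply Theorem \ref{thm:main} to it with $\delta/2$ and $m=\lceil Jm_n/q\rceil$, where $J=\lceil4/\delta\rceil$. Then $Jm_n\le qm\le2Jm_n$. By Lemma \ref{lem:mn}, $\beta'_m\le m_n/n\le\sqrt2\lambda_n\kappa$. Therefore
\begin{equation}\label{eq:fail}
\lceil n'/m\rceil\beta_m'\le1/J+\sqrt2/L\le\delta/2 .
\end{equation}

If $h\le i<m_n$, then $b_i/\lambda_n<d$, since otherwise $\Gamma\ge(h+1)d>\Gamma$. Hence $\sum_{h\le i<m_n}b_i\le\lambda_n\Gamma$. Also, $b_{qi}$ is at most the average of $b_l$ over $qi-h<l\le qi$. Using Lemma \ref{lem:mn} for the indices $l\ge m_n$, we get
\[
\sum_{i=1}^m\beta_i'\le\frac1h\sum_{h<l\le2Jm_n}b_l\le\frac1h\Big(\lambda_n\Gamma+\frac{2Jm_n^2}n\Big)\le5J\lambda_nd .
\]
This sum also bounds $m\beta_m'$. Consequently, for the subsampled chain,
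\[
\N_m(\lambda)\le11Jd,\qquad\frac{B_m(\lambda)}{\sqrt\lambda}\le5Jd,\qquad\gamma m\le\frac{6J\kappa}L,\qquad\frac{\beta_m'}\lambda\le\frac{2\kappa}L .
\]
With \eqref{eq:gam} this gives $\eps\le C\kappa\big(\sqrt{\ell_\delta J/L}+\ell_\delta J/L\big)$, which is at most $c\kappa$ when $C_0$ is large. Since $\kappa\le\lambda^{\nu-1/2}\le1$, Lemma \ref{lem:tuned} and \eqref{eq:fail} complete the proof.
\end{proof}

\subsection{The lower bound}
We construct a chain that visits each of about $\lambda_n^{-s}$ inputs rarely, and repeats one noisy label throughout each visit. Repeated observations are a familiar device in lower bounds for Markov data (compare \cite{Nag,Sar}). To fit an arbitrary profile $(b_i)$, we generate the visits by an infinite-server Poisson queue, a classical model of long-range dependence \cite{Cox}. The last step is Assouad's argument \cite[Chapter 2]{Tsy}.

\begin{proof}[Proof of Theorem \ref{thm:minimax}(b)]
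Write $\lambda=\lambda_n$, $m=m_n$ and $d=\lfloor\lambda^{-s}\rfloor$, so that $d\lambda\le1$. Let $X=\{0,1,\dots,d\}$ and $K(x,x')=\mathbf 1\{x=x'\ne0\}$.

\emph{Step 1: lengths of the visits.} For $u\in(0,1]$ let $\Lambda_0(u)=\#\{0\le i<m:b_i\ge u\}$. This function is nonincreasing and takes values in $\{1,\dots,m\}$. The set $\{\Lambda_0>i\}$ has Lebesgue measure at most $b_i$, and
\begin{equation}\label{eq:layer}
\int_0^v\Lambda_0(u)\,du=\sum_{i<m}\min\{v,b_i\}\qquad(0<v\le1).
\end{equation}
Let $E_j=((j-1)\lambda,j\lambda]$. Define $\Lambda=\Lambda_0$ on $E_1$, and $\Lambda=\Lambda_0(j\lambda)$ on $E_j$ for $2\le j\le d$. Thus $\Lambda\le\Lambda_0$. Let $\bar\Lambda_j$ be the average of $\Lambda$ on $E_j$. We claim that
\begin{equation}\label{eq:Lam}
\frac\Gamma2\le\sum_{j=1}^d\bar\Lambda_j\le\Gamma,\qquad\Lambda^2\le2n\lambda\bar\Lambda_j\ \text{ on }E_j .
\end{equation}
By \eqref{eq:layer}, $\Gamma=\lambda^{-1}\int_0^{\lambda^{1-s}}\Lambda_0$. We have $d\lambda\le\lambda^{1-s}<(d+1)\lambda$, and $\Lambda_0\le\bar\Lambda_j$ on $E_{j+1}\cap(0,1]$. These facts give the first claim. Next, $m\le2n\lambda$ by Lemma \ref{lem:mn}. For $j\ge2$ this gives $\Lambda^2\le m\bar\Lambda_j\le2n\lambda\bar\Lambda_j$. For $j=1$, \eqref{eq:layer} and Lemma \ref{lem:mn} give $\lambda\bar\Lambda_1\ge m^2/(2n)\ge\Lambda^2/(2n)$. So \eqref{eq:Lam} holds, and
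\[
g(u):=\frac{\Lambda(u)}{4\sqrt{n\lambda\bar\Lambda_j}}\le\frac12\qquad(u\in E_j).
\]

\emph{Step 2: the chain.} Fix $\omega\in\{\pm1\}^d$. Take a Poisson process of points $(t',u,e)\in\mathbb Z\times(0,d\lambda]\times\{\pm1\}$ whose intensity, for each $t'$ and $e$, is
\[
\frac{1+e\,\omega_jg(u)}{4\Lambda(u)}\,du\qquad(u\in E_j).
\]
Such a point is \emph{active} at the times $t'\le t<t'+\Lambda(u)$, and at time $t$ it carries the mark $(j,e,t'+\Lambda(u)-t)$. Let $S_t$ be the multiset of marks of the points active at time $t$. Its size is Poisson with mean $d\lambda/2$, so $S_t$ takes values in a countable set. We obtain $S_{t+1}$ from $S_t$ by lowering each counter by one, deleting the marks whose counter reaches zero, and adding the independent arrivals at time $t+1$.

Choose a map $a$ from this countable set to $[\frac12,1]$, not depending on $\omega$. We require it to be injective, except that two singletons differing only in the sign $e$ receive the same value. Let $(e_t')$ be independent fair signs, independent of the Poisson process, and set
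\[
z_t=\begin{cases}(j,\ e\,a(S_t))&\text{if $S_t$ consists of one mark $(j,e,l)$},\\(0,\ e_t'\,a(S_t))&\text{otherwise.}\end{cases}
\]
Then $z_t$ determines $S_t$, and $z_{t+1}$ is a function of $S_t$ and of randomness independent of the past. Hence $(z_t)$ is a strictly stationary Markov chain on $Z$.

\emph{Step 3: the problem belongs to $\mathcal M$.} For $i\ge1$ define $z_i'$ like $z_i$, using only the points with $t'\ge1$. It is independent of $z_0$. It can differ from $z_i$ only if some point with $t'\le0$ is active at time $i$. Thus
\[
\beta_i\le2\,\mathbb P(z_i\ne z_i')\le2\int_0^{d\lambda}\frac{(\Lambda-i)_+}{2\Lambda}\,du\le b_i .
\]
Each $j\ge1$ has mass $\mu(\{j\})=\lambda':=\frac\lambda2e^{-d\lambda/2}\in[\frac\lambda4,\frac\lambda2]$, whatever $\omega$ is. So $T=\lambda'I$, and for $v>0$,
\[
\N(v)=\frac{d\lambda'}{\lambda'+v}\le\frac{\lambda^{1-s}}{\lambda+v}\le v^{-s}.
\]
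Given $x_t=j\ge1$, the coordinate $u$ of the active point is uniform on $E_j$. Given $u$ as well, its sign has mean $\omega_jg(u)$ and is independent of its counter. Hence $f_\rho(0)=0$ and $f_\rho(j)=\omega_j\vartheta_j$, where $\vartheta_j$ does not depend on $\omega$ and
\[
\tfrac18\sqrt{\bar\Lambda_j/(n\lambda)}\le\vartheta_j\le\tfrac14\sqrt{\bar\Lambda_j/(n\lambda)} .
\]
By \eqref{eq:Lam}, $\Theta=\sum_j\vartheta_j^2$ satisfies $\kappa^2/128\le\Theta\le\kappa^2/16$. The source condition follows from $f_\rho=T_{K,\mu}^\nu(\lambda'^{-\nu}f_\rho)$ and
\[
\|\lambda'^{-\nu}f_\rho\|_\rho^2=\lambda'^{\,1-2\nu}\Theta\le4^{2\nu-1}/16\le1 .
\]

\emph{Step 4: testing.} The sample $z_1,\dots,z_n$ is a fixed function of the signs $e_t'$ and of the points active at some time in $[1,n]$. For a given $u$, these points have $n+\Lambda(u)-1\le2n$ possible arrival times. The Kullback--Leibler divergence between Poisson processes with equivalent intensities $\pi,\pi'$ of equal finite mass is $\int\log(d\pi/d\pi')\,d\pi$. If $\omega$ and $\omega'$ differ only in coordinate $j$, the divergence between the laws of the two samples is therefore at most
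\[
\int_{E_j}\frac{2n}{2\Lambda}\,g\log\frac{1+g}{1-g}\,du\le\int_{E_j}\frac{4ng^2}\Lambda\,du=\frac14 .
\]
By Pinsker's inequality, their total variation distance is less than $\frac12$.

Now let $\omega$ be uniform on $\{\pm1\}^d$, and let $\hat\omega_j$ be the sign of $\hat f(j)$, with ties broken arbitrarily. Then $\mathbb P(\hat\omega_j\ne\omega_j)\ge\frac14$ for each $j$. The variable $V=\sum_j\vartheta_j^2\mathbf 1\{\hat\omega_j\ne\omega_j\}$ satisfies $V\le\Theta$ and $\E V\ge\Theta/4$. Thus $\mathbb P(V\ge\Theta/8)\ge1/7$, and the same bound holds for at least one fixed $\omega$. Finally,
\[
\|\hat f-f_\rho\|_K^2\ge V,\qquad\|\hat f-f_\rho\|_\rho^2\ge\lambda V/4,\qquad\Theta/8\ge\kappa^2/1024 .\qedhere
\]
\end{proof}

\section{Learning rates for exponential and polynomial decay}\label{sec:rates}
In this section $n\to\infty$, and implied constants may depend on $\nu,s,D,r,k$ and $\delta$. By Theorem \ref{thm:minimax}, the minimax rate for the squared error in $L^2(\mu)$ is $\lambda_n^{2\nu}$. The next result therefore gives the table in the introduction.

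\begin{theorem}\label{thm:rates}
If $b_i=\min\{1,Dr^i\}$ for $i\ge1$, where $D>0$ and $0<r<1$, and if $s<1$, then $\lambda_n\asymp(\log n/n)^{1/(2\nu+s)}$. If $b_i=\min\{1,Di^{-k}\}$ for $i\ge1$, then for every $s\in(0,1]$,
\[
\lambda_n\asymp\begin{cases}
n^{-\frac{2k}{(k+1)(2\nu+1)}},&0<k<1,\\[4pt]
(\log n/n)^{\frac1{2\nu+1}},&k=1,\\[4pt]
n^{-\frac1{2\nu+s+(1-s)/k}},&k>1.
\end{cases}
\]
\end{theorem}
\begin{proof}
Multiplying $\lambda$ by $a\ge1$ multiplies $n\lambda^{2\nu}/\Gamma_n(\lambda)$ by at least $a$. So it suffices to check that $\Gamma_n(\lambda)\asymp n\lambda^{2\nu}$ at the stated value of $\lambda$.

In the exponential case $m_n\asymp\log n$. Since $s<1$, at least a constant multiple of $\log n$ terms of $\Gamma_n(\lambda)$ equal $\lambda^{-s}$. Hence $\Gamma_n(\lambda)\asymp\lambda^{-s}\log n$.

In the polynomial case $m_n\asymp n^{1/(k+1)}$, and the two entries of the minimum in $\Gamma_n$ cross at an index $i_0\asymp\lambda^{-(1-s)/k}$. Since $\nu\ge\frac12$, each of the three stated values satisfies $m_n\gtrsim\lambda^{-1/k}$, so $m_n/i_0\gtrsim\lambda^{-s/k}$. Therefore
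\[
\Gamma_n(\lambda)\asymp i_0\lambda^{-s}+\frac1\lambda\sum_{i_0\le i<m_n}i^{-k}\asymp
\begin{cases}\lambda^{-1}n^{(1-k)/(1+k)},&k<1,\\\lambda^{-1}\log n,&k=1,\\\lambda^{-s-(1-s)/k},&k>1.\end{cases}
\]
In every case this has order $n\lambda^{2\nu}$.
\end{proof}

Put $s_*=s$ for exponential decay and $s_*=\min\{1,s+(1-s)/k\}$ for polynomial decay.

\begin{proposition}\label{prop:nothin}
Run \eqref{eq:alg} on all of $z_1,\dots,z_n$, with $f_1=0$ and $\gamma_t=1/(\lambda n)$. In each of the following cases, for a sufficiently large constant $L$ and all large $n$, with probability at least $1-\delta$,
\[
\|\bar f_n-f_\rho\|_\rho\le C\lambda^\nu,\qquad\|f_{n+1}-f_\rho\|_K\le C\lambda^{\nu-1/2}.
\]
\begin{enumerate}
\item[(a)] The problem belongs to $\mathcal M$ for a profile of Theorem \ref{thm:rates}, $\nu+s_*\ge1$, and $\lambda=L\lambda_n$. The condition $\nu+s_*\ge1$ is automatic if $k\le2$ or $s\ge\frac12$.
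\item[(b)] The source and capacity conditions hold, $\phi_i\le Dr^i$, $\nu+s\ge1$, and $\lambda=Ln^{-1/(2\nu+s)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Theorem \ref{thm:main} with $\delta/2$. By Lemma \ref{lem:tuned}, it suffices to find $m$ with $\lceil n/m\rceil\beta_m\le\delta/2$ and $\eps\le c\lambda^{\nu-1/2}$.

(a) Take $m=Jm_n$ with $J=\lceil4/\delta\rceil$. The first requirement follows as in \eqref{eq:fail}. Put $B^*=\sum_{i=0}^{m_n-1}\min\{\sqrt{b_i},b_i/\sqrt{\lambda_n}\}$. The terms of $B^*$ and of $\Gamma$ are nonincreasing in $i$. With Lemma \ref{lem:mn}, this gives
\[
\N_m(\lambda)\le3J\Gamma,\qquad B_m(\lambda)\le JB^*,\qquad\gamma m\le\frac{2J\kappa}L,\qquad\frac{\beta_m}\lambda\le\frac{2\kappa}L .
\]
Since $\gamma=\kappa^2/(L\Gamma)$, we obtain $\eps\lesssim\kappa/\sqrt L$ provided that $B^*\lesssim\Gamma\lambda_n^{1-\nu}$. We check this using the values of $\Gamma$ found in the proof of Theorem \ref{thm:rates}.

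For exponential decay and for $k>2$, we have $B^*\lesssim1$ and $\Gamma\gtrsim\lambda_n^{-s_*}$, so $\nu+s_*\ge1$ suffices. For $1<k\le2$, splitting the sum at $\lambda_n^{-1/k}$ gives $B^*\lesssim\lambda_n^{1/2-1/k}\log(e/\lambda_n)\lesssim\Gamma\sqrt{\lambda_n}$, because $s_*>1/k$. For $k\le1$ we have $B^*\le\lambda_n^{-1/2}\sum_{i<m_n}b_i\lesssim\Gamma\sqrt{\lambda_n}$. The last two cases are complete because $\sqrt{\lambda_n}\le\lambda_n^{1-\nu}$.

(b) By Lemma \ref{lem:phi} there is $m\lesssim\log n$ with $\beta_m\le n^{-2}$. Then $\N_m(\lambda)\lesssim\lambda^{-s}$, $B_m(\lambda)\lesssim1$ and $\beta_m/\lambda\le\gamma$. For large $n$ we also have $m\le\lambda^{-1/2}$. Since $\gamma\le\lambda^{2\nu+s-1}/L$,
\[
\eps\lesssim\sqrt{\gamma\lambda^{-s}}+\gamma/\sqrt\lambda\le\lambda^{\nu-1/2}\big(L^{-1/2}+L^{-1}\lambda^{\nu+s-1}\big),
\]
with implied constants independent of $L$. Take $L$ large.
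\end{proof}

\begin{remark}
Let $1-\nu\le s<1$. Under exponential $\phi$-mixing, the online algorithm has squared error $\mathcal O(n^{-2\nu/(2\nu+s)})$. Under exponential $\beta$-mixing with the same constants $D$ and $r$, every estimator loses a factor $(\log n)^{2\nu/(2\nu+s)}$ on some problem.
\end{remark}

\section{Example}\label{sec:example}
The term $\gamma B_m(\lambda)/\sqrt\lambda$ in Theorem \ref{thm:main} is our reason for subsampling when $\nu+s_*<1$. A bias of order $\gamma$ under Markov sampling was exhibited in \cite{Nag}. The following example shows that the factor $\lambda^{-1/2}$ also occurs.

Let the $y_t$ be independent fair signs and let $x_t=y_{t-1}$. Then $(z_t)$ is a Markov chain with $\phi_2=0$, and $f_\rho=f_\lambda=0$. On $X=\{\pm1\}$ take $K(x,x')=(1+\lambda xx')/2$. Identify $\HK$ with $\mathbb R^2$ so that $K_x=(1,\sqrt\lambda\,x)/\sqrt2$. Then $\N(\lambda)\le2$ and
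\[
K_xK_x^{\top}=T+\frac{x\sqrt\lambda}2\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad T=\frac12\begin{pmatrix}1&0\\0&\lambda\end{pmatrix}.
\]
Use a constant step size $\gamma\le\frac12$. For $t\ge2$ the sign $y_{t-1}$ is independent of $(f_{t-1},x_{t-1})$, so $\E[x_tf_t]=\gamma(1,0)/\sqrt2$. Taking expectations in \eqref{eq:alg} gives
\[
\E f_{t+1}=(I-\gamma A)\E f_t-\frac{\gamma^2\sqrt\lambda}{2\sqrt2}\,(0,1),
\qquad\text{so that}\qquad
\|\E f_t-f_\lambda\|_K\to\frac\gamma{3\sqrt{2\lambda}} .
\]
For $\lambda\ll\gamma\ll\sqrt\lambda$, Theorem \ref{thm:main} applies with $m=2$, and this bias is much larger than $\sqrt{\gamma\N_2(\lambda)}$.

\section{Conclusion}
The sampling error of online regularized learning along a stationary Markov chain is controlled by the corrected effective dimension $\N_m(\lambda)$ and by a bias proportional to the step size. For $\nu\in[\frac12,1]$, every capacity exponent and every $\beta$-mixing profile, equation \eqref{eq:fixed} gives the minimax rate at a fixed confidence level. With suitable subsampling, the averaged iterate attains this rate in $L^2(\mu)$ and the last iterate attains it in $\HK$.

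The lower bound is a worst case over kernels and marginals that satisfy the capacity condition, so a particular kernel may allow faster rates. The tuning uses $\nu$, $s$ and the mixing profile. We have not treated $\nu<\frac12$. For $\phi$-mixing chains with $\nu+s<1$, our bounds reach the i.i.d.\ rate only up to a logarithmic factor.

\end{document}
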